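# Universal prediction of sequences with unknown trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal algorithms for nonlinear prediction are known for bounded individual sequences and for stationary processes. Both assumptions exclude growing trends. We construct a single algorithm that handles unknown polynomial, seasonal, fractional and cointegrated trends, without stochastic assumptions. Asymptotically it predicts as well as every stationary strategy formed from a piecewise linear function of the raw past and a continuous function of the detrended past. Some linear predictor must have uniformly integrable squared errors, and the data must be *tame*: autoregressions with coefficient vectors of arbitrarily small norm must fit them with bounded mean square error. Tameness is the exact condition. On a signal sequence that is not tame, no algorithm can compete even with the linear strategies, even if it knows all the signals in advance.

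## 1 Introduction

The subject of this paper is competitive on-line prediction. Vovk [20] showed that one algorithm can compete with all continuous stationary prediction strategies on every precompact sequence. He argued that such strategies are a natural benchmark in non-stationary environments, since they can exploit trends. In Euclidean spaces, however, precompactness rules out even a linear trend or a random walk.

A known trend can be filtered out. For an unknown one, the usual method of merging a dense sequence of strategies fails. If a seasonal component has growing amplitude, any fixed error in its frequency leads to unbounded prediction errors, so a continuum of strategies has to be learned with increasing precision. We determine when this is possible. The answer comes from an identity, specific to stationary strategies, between the leverage of the current history and the quality of an autoregressive fit to the past (Lemma 1).

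Theorems 1–4 are stated in Section 2 and proved in Sections 3–6. Section 7 gives a consequence for random sequences and discusses earlier work, and Section 8 lists open questions.

## 2 Main results

We consider the game of [20] with Euclidean signals and real observations.

**Prediction protocol**

FOR $n=1,2,\dots$:

- Reality reveals a signal $x_n\in\mathbb R^K$.
- Predictor chooses $\gamma_n\in\mathbb R$.
- Reality reveals $y_n\in\mathbb R$, and Predictor loses $\ell(y_n-\gamma_n)$.

The case $K=0$ (no signals) is allowed. All data sequences are set to zero for $n\le0$. A vector time series can be predicted one coordinate at a time, with the previous values of the other coordinates as the signal.

The loss function $\ell:\mathbb R\to[0,\infty)$ is convex, $\ell(0)=0$, and its right derivative satisfies $\ell'(u)^2\le c(1+\ell(u))$ for a constant $c$. Examples are $|u|^p$ for $1\le p\le2$, the Huber loss and the quantile losses.

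Put $z_n:=(y_{n-1},x_n)$. The history $\sigma_n:=(z_n,z_{n-1},\dots)$ belongs to the Hilbert space $\Sigma$ of square-summable sequences in $\mathbb R^{K+1}$. A *stationary strategy* is a function $D:\Sigma\to\mathbb R$. Write
$$
L_N:=\sum_{n=1}^N\ell(y_n-\gamma_n),\qquad L_N(D):=\sum_{n=1}^N\ell(y_n-D(\sigma_n)).
$$
Predictor *competes* with $D$ if $\limsup_{N\to\infty}(L_N-L_N(D))/N\le0$.

For a sequence $v$ put $\|v\|_N^2:=\sum_{n\le N}\|v_n\|^2$. We call $v$ *bounded in mean square* if $\|v\|_N^2=O(N)$, and *moderate* if
$$
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\|v_n\|^2\,\mathbf 1\{\|v_n\|>R\}=0.
$$
Bounded sequences are moderate, and so are almost all paths of a stationary process with finite variance. A moderate sequence is bounded in mean square and satisfies $v_n=o(\sqrt n)$.

### Universal prediction with trends

On unbounded data one cannot compete with all continuous strategies: if $x_n=n$, a continuous function of $x_n$ can list all future observations. We therefore apply arbitrary continuous functions only to statistics that have no trend.

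A *linear* strategy has the form $\langle\theta,\sigma\rangle$ with $\theta\in\Sigma$; its memory may be infinite. A *piecewise linear* function on $\Sigma$ has the form
$$
\max_j\min_{i\in I_j}\bigl(\langle\theta_i,\sigma\rangle+c_i\bigr),
$$
with finitely many indices. These functions form a vector lattice. They include continuous threshold autoregressions and all ReLU networks whose inputs are linear functionals of the history.

A stationary strategy is *admissible* for the given data if
$$
D(\sigma)=G_0(\sigma)+F\bigl(G_1(\sigma),G_2(\sigma),\dots\bigr),\tag{1}
$$
where all $G_i$ are piecewise linear, $F:\mathbb R^\infty\to\mathbb R$ is continuous in the product topology, and the sequence $(G_i(\sigma_n))_n$ is bounded in mean square for each $i\ge1$. No such condition is imposed on $G_0$. Typical arguments of $F$ are lagged differences, fractional differences and cointegrating relations.

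**Definition.** A sequence $v$ of vectors is *tame* if for every $\epsilon>0$ there is $C$ such that, for every $N$, some real numbers $a_1,\dots,a_N$ satisfy
$$
\sum_i a_i^2\le\epsilon,\qquad \sum_{n=1}^N\Bigl\|v_n-\sum_i a_iv_{n-i}\Bigr\|^2\le CN.
$$

**Theorem 1.** *There is a prediction algorithm that competes with every admissible strategy whenever $(z_n)$ is tame and the errors $y_n-\langle\theta_0,\sigma_n\rangle$ of some linear strategy are moderate.*

The algorithm depends only on $K$ and $\ell$. Bounded data satisfy both conditions. Taking $G_0=0$ and the coordinates of $\sigma$ as $G_1,G_2,\dots$, we then recover Theorem 3 of [20] for our spaces and loss functions.

**Remark.** "Moderate" cannot be weakened to "bounded in mean square". Let $\ell(u)=u^2$, let $x_n=\sqrt n$ when $n$ is a factorial, and let $x_n=0$ otherwise. Reality chooses $y_n=\pm x_n$ with the sign opposite to that of $\gamma_n$. Then $L_N\ge N$ at every factorial $N$, whereas one of the two strategies $\pm x_n$ has loss $o(N)$ along infinitely many of them.

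### Tame sequences

We identify a sequence $v$ with the formal series $\sum_n v_n\zeta^n$, so that multiplication by a power series is causal filtering. Filters have real coefficients. The *Smirnov class* $\mathcal N^+$ consists of the quotients of bounded analytic functions in the unit disc by bounded outer functions. It contains all square-summable filters, and also
$$
(1-\zeta)^{-s},\qquad(1-2\zeta\cos\omega+\zeta^2)^{-s},\qquad\exp\bigl((1-\zeta)^{-1/2}\bigr)
$$
for all $s>0$ and $\omega$.

**Theorem 2.**

*(a) Sequences bounded in mean square are tame. If $v$ and $w$ are tame, so is the sequence of pairs $(v_n,w_n)$, and so is $v+w$ when defined.*

*(b) If $v$ is tame and $\Phi\in\mathcal N^+$, then $\Phi v$ is tame.*

*(c) Suppose a real sequence $v$ grows at most polynomially and $Pv$ is bounded in mean square, where $P=\sum_iP_i\zeta^i\ne0$ and $\sum_i i^\alpha|P_i|<\infty$ for some $\alpha>0$. Then $v$ is tame.*

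*(d) If $P$ in (c) is a polynomial, the growth condition can be weakened to $\limsup_n|v_n|^{1/n}\le1$.*

In particular, $(z_n)$ is tame if $y$ and all coordinates of $x$ are tame.

When the signals are bounded in mean square, tameness often follows from the other condition of Theorem 1. By (c), polynomial growth of $y$ is enough if the coefficients of $\theta_0$ are absolutely summable with some weight $i^\alpha$. By (d), subexponential growth is enough if $\theta_0$ has finite memory.

### Necessity of tameness

For a signal sequence $x$, let $\mathcal Y(x)$ be the set of observation sequences
$$
y_n=\sum_{i\ge0}\langle\theta^{(i)},x_{n-i}\rangle+r_n,\qquad\sum_i\|\theta^{(i)}\|^2<\infty,\quad r\text{ moderate}.
$$

**Theorem 3.** *Let $\ell(u)=u^2$. For every signal sequence $x$ the following are equivalent.*

*(i) The sequence $x$ is tame.*

*(ii) For every $y\in\mathcal Y(x)$, the algorithm of Theorem 1 competes with all admissible strategies.*

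*(iii) Some Borel prediction strategy, which may depend on the whole of $x$, competes with all linear strategies for every $y\in\mathcal Y(x)$.*

Thus, whenever a strategy tailored to $x$ solves the linear problem, our fixed algorithm solves the nonlinear one.

### Exponential trends

Even without signals, Theorem 1 does not extend to exponential trends, however slow.

**Theorem 4.** *Let $K=0$, $\ell(u)=u^2$ and $\alpha>1$. For every prediction strategy there are $a\in(1,\alpha)$, a sequence $y$ with $y_n-ay_{n-1}$ bounded, and an admissible strategy $D$ of finite memory such that*
$$
y_n-D(\sigma_n)\to0\qquad\text{and}\qquad\liminf_{N\to\infty}L_N/N>0.
$$

## 3 Proof of Theorem 1

Fix data satisfying the assumptions, and put $r_n:=y_n-\langle\theta_0,\sigma_n\rangle$. We will construct countably many experts, each of which learns all strategies in a small neighbourhood, and then merge them.

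The function $\sqrt{1+\ell}$ is Lipschitz. After increasing $c$ we therefore have
$$
\ell'(u)^2\le c(1+u^2),\qquad|\ell(u)-\ell(v)|\le c|u-v|(1+|u|+|v|).\tag{2}
$$
If $\gamma'$ and $y'$ are the points of a closed interval nearest to $\gamma$ and $y$, then either $\gamma'$ lies between $\gamma$ and $y$, or $\gamma'=y'$. Hence
$$
\ell(y-\gamma')\le\ell(y-\gamma)+\ell(y-y').\tag{3}
$$
We write $[u]_B$ for the point of $[-B,B]$ nearest to $u$.

### Leverages

For $\mu>0$ define
$$
V_n:=\mu I+\sum_{t\le n}\sigma_t\otimes\sigma_t,\qquad h_n(\mu):=\langle\sigma_n,V_{n-1}^{-1}\sigma_n\rangle,
$$
and write $\|w\|_V^2:=\langle w,Vw\rangle$.

**Lemma 1.** *For any sequence $(z_n)$,*
$$
h_n(\mu)=\min_a\Bigl(\sum_ia_i^2+\frac1\mu\sum_{t=1}^n\Bigl\|z_t-\sum_ia_iz_{t-i}\Bigr\|^2\Bigr).\tag{4}
$$
*Consequently $h_n(\mu)$ is non-decreasing in $n$, and $(z_n)$ is tame if and only if*
$$
\delta(M):=\sup_Nh_N(MN)\to0\qquad(M\to\infty).
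$$

**Proof.** Let $Xa:=\sum_{i=1}^{n-1}a_i\sigma_{n-i}$, so that $V_{n-1}=\mu I+XX^*$. The function $\|a\|^2+\|\sigma_n-Xa\|^2/\mu$ is minimized at $a=X^*V_{n-1}^{-1}\sigma_n$. There $\sigma_n-Xa=\mu V_{n-1}^{-1}\sigma_n$, and the value is $h_n(\mu)$.

The histories are shifts of one another. Therefore the entries of $\sigma_n-Xa$ are exactly the residuals $z_t-\sum_ia_iz_{t-i}$ for $t\le n$. Coefficients $a_i$ with $i\ge n$ do not affect them. This proves (4) and the monotonicity.

If $(z_n)$ is tame, then (4) gives $\delta(M)\le\epsilon+C/M$. Conversely, if $\delta(M)\le\epsilon$, the minimizers in (4) satisfy the definition of tameness with $C=\epsilon M$. ∎

### Simple strategies

Let $\mathcal F$ be the countable family of functions
$$
f(v_1,\dots,v_m)=\Bigl[\max_j\min_{i\in I_j}(v_i+c_i)\Bigr]_B,
$$
with positive integers $m,B$ and rational $c_i$. They are all 1-Lipschitz. A strategy is *simple* if it has the form
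$$
D'(\sigma)=\langle\theta_0,\sigma\rangle+f(\langle\theta_1,\sigma\rangle,\dots,\langle\theta_m,\sigma\rangle)\tag{5}
$$
with $f\in\mathcal F$ and arbitrary $\theta_1,\dots,\theta_m\in\Sigma$. Its errors are at most $|r_n|+B$ in absolute value, so $L_N(D')=O(N)$.

**Lemma 2.** *For every admissible $D$ and $\epsilon>0$ there is a simple $D'$ with $\limsup_N(L_N(D')-L_N(D))/N\le\epsilon$.*

**Proof.** Let $D$ be given by (1), and put
$$
D_B(\sigma):=\langle\theta_0,\sigma\rangle+[D(\sigma)-\langle\theta_0,\sigma\rangle]_B.
$$
By (3) and (2), for $B\ge1$,
$$
L_N(D_B)\le L_N(D)+2c\sum_{n\le N}r_n^2\mathbf 1\{|r_n|>B\}.
$$
Since $r$ is moderate, we can fix an integer $B$ for which the last term is eventually at most $\epsilon N/2$.

Let $\rho>0$. By Chebyshev's inequality there are $R_i$ such that, for every $N$, the inequality $|G_i(\sigma_n)|>R_i$ holds for at most $2^{-i}\rho^2N$ indices $n\le N$. The set $\prod_{i\ge1}[-R_i,R_i]$ is compact. By the lattice form of the Stone–Weierstrass theorem, on this set $F$ is within $\rho$ of a piecewise linear function $\tilde F$ of finitely many coordinates.

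The function $G_0+\tilde F(G_1,G_2,\dots)-\langle\theta_0,\cdot\rangle$ is piecewise linear. Replace its constants $c_i$ by rationals within $\rho$, clip it to $[-B,B]$, and add $\langle\theta_0,\cdot\rangle$. The result is a simple $D'$ with
$$
\sum_{n\le N}(D'(\sigma_n)-D_B(\sigma_n))^2\le4\rho^2(1+B^2)N.
$$
By (2) and the Cauchy–Schwarz inequality, $|L_N(D')-L_N(D_B)|\le\epsilon N/2$ for all $N$ if $\rho$ is small enough. ∎

### The experts

We write $\gamma_n^k$ and $L_N^k$ for the predictions and the cumulative loss of expert $k$.

**Lemma 3.** *There is a countable family of prediction algorithms, chosen independently of the data, with the following properties.*

*(a) For every $\epsilon>0$, some $k$ satisfies $|y_n-\gamma_n^k|\le\epsilon\sqrt n$ for all large $n$.*

*(b) For every simple $D'$ and $\epsilon>0$, some $k$ satisfies $\limsup_N(L_N^k-L_N(D'))/N\le\epsilon$.*

**Proof.** Fix a countable dense set $\Sigma^*\subset\Sigma$. Let $w(n,\mu,\theta^*)$ be the minimizer of
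$$
\mu\|w-\theta^*\|^2+\sum_{t<n}(y_t-\langle w,\sigma_t\rangle)^2.
$$
Expanding this non-negative quadratic function about its minimizer and evaluating it at $\theta_0$ gives
$$
\|w(n,\mu,\theta^*)-\theta_0\|_{V_{n-1}}^2\le\mu\|\theta_0-\theta^*\|^2+\sum_{t<n}r_t^2.\tag{6}
$$

*Part (a).* For each positive integer $M$ and each $\theta^*\in\Sigma^*$, include the expert predicting $\langle w(n,Mn,\theta^*),\sigma_n\rangle$. Suppose $M\|\theta_0-\theta^*\|^2\le1$. By (6) and the Cauchy–Schwarz inequality,
$$
\langle w(n,Mn,\theta^*)-\theta_0,\sigma_n\rangle^2\le\delta(M)\bigl(n+\|r\|_n^2\bigr).
$$
Since $\delta(M)\to0$, $\|r\|_n^2=O(n)$ and $r_n=o(\sqrt n)$, this proves (a).

*Part (b): construction.* Include one further expert for each choice of $f\in\mathcal F$ (with its $m$ and $B$), centres $\theta_0^*,\dots,\theta_m^*\in\Sigma^*$, a positive integer $M$, and a rational $\eta\in(0,1)$. Put $\beta:=\eta^2$.

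The expert predicts $0$ on round 1. It then works in blocks $T<n\le2T$, for $T=1,2,4,\dots$, using $\mu:=2MT$ in each block. The operators $V_n$ still include all histories from round 1 onwards.

Let $E\subset\Sigma$ be the finite-dimensional subspace of sequences supported on the first $2T$ entries, and let $\Pi$ be the orthogonal projection onto it. It contains $\sigma_1,\dots,\sigma_{2T}$. For $\vartheta\in E^m$ put
$$
f_n(\vartheta):=f(\langle\vartheta_1,\sigma_n\rangle,\dots,\langle\vartheta_m,\sigma_n\rangle).
$$
The block starts with the vector $w_{T+1}:=w(T+1,\mu,\theta_0^*)$ and with a probability measure $\pi_{T+1}$ on $E^m$. Under $\pi_{T+1}$ the $\vartheta_i$ are independent Gaussian vectors with means $\Pi\theta_i^*$ and covariance $\mu^{-1}I$.

On round $n$ the expert predicts $p_n+q_n$, where
$$
p_n:=\langle w_n,\sigma_n\rangle,\qquad q_n:=\int f_n\,d\pi_n.
$$
It then computes $u_n:=y_n-p_n-q_n$ and $g_n:=\ell'(u_n)+2\eta u_n$, and sets
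$$
w_{n+1}:=w_n+\beta^{-1}g_nV_n^{-1}\sigma_n,\qquad d\pi_{n+1}\propto e^{\beta g_nf_n}\,d\pi_n.
$$

*Choice of parameters.* Let $D'$ be given by (5), and use its function $f$. Given $\eta$, choose first $M$ and then the centres so that
$$
\delta(M)\le\beta^2,\qquad M\|\theta_i-\theta_i^*\|^2\le\beta^2\quad(0\le i\le m).
$$
By Lemma 1, in each block $h_n(\mu)\le\beta^2$ for all $n\le2T$.

Let $p_n'$ and $q_n'$ be the two terms of (5) at $\sigma_n$, and let $u_n':=y_n-p_n'-q_n'$. Fix $N\in(T,2T]$. Unmarked sums below are over $T<n\le N$. The letter $C$ denotes constants that may depend on $c$, $f$ and the data, but not on $\eta$, $M$, the centres, $T$ or $N$. We have
$$
\sum(u_n')^2\le CT,\qquad g_n^2\le C(1+u_n^2),\qquad|p_n-p_n'|\le|r_n|+|u_n|+B.\tag{7}
$$
The convexity of $\ell(u)+\eta u^2$ gives
$$
\sum\bigl(\ell(u_n)-\ell(u_n')\bigr)+\eta\sum u_n^2\le C\eta T+\sum g_n(p_n'-p_n)+\sum g_n(q_n'-q_n).\tag{8}
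$$

*The linear term.* Put $A_n:=\|w_n-\theta_0\|_{V_{n-1}}^2$. Since $\langle\sigma_n,V_n^{-1}\sigma_n\rangle\le h_n(\mu)\le\beta^2$, the update gives
$$
A_{n+1}\le A_n+(p_n-p_n')^2-2\beta^{-1}g_n(p_n'-p_n)+g_n^2.
$$
By (6), $A_{T+1}\le CT$. Summing and using (7), we obtain
$$
\sum g_n(p_n'-p_n)\le C\beta\Bigl(T+\sum u_n^2\Bigr).\tag{9}
$$

*The nonlinear term.* Hoeffding's lemma gives
$$
\ln\int e^{\beta g_nf_n}\,d\pi_n\le\beta g_nq_n+\beta^2g_n^2B^2/2.
$$
The left-hand sides add up to $\ln\int\exp(\beta\sum g_nf_n)\,d\pi_{T+1}$. By Jensen's inequality, every probability measure $\nu$ on $E^m$ therefore satisfies
$$
\sum g_n\Bigl(\int f_n\,d\nu-q_n\Bigr)\le\frac{\mathrm{KL}(\nu\,\|\,\pi_{T+1})}\beta+\frac{\beta B^2}2\sum g_n^2.
$$
Let $V$ be the restriction of $V_{2T}$ to $E$. Choose $\nu$ so that the $\vartheta_i$ are independent Gaussian vectors with means $\Pi\theta_i$ and covariance $V^{-1}$. This measure is used only in the analysis. We have $V\succeq\mu I$ and
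$$
\ln\det(V/\mu)=\sum_{n=1}^{2T}\ln(1+h_n(\mu))\le2T\beta^2.
$$
The formula for the divergence between Gaussian measures now yields
$$
\mathrm{KL}(\nu\,\|\,\pi_{T+1})\le\frac12\sum_{i=1}^m\Bigl(\mu\|\theta_i-\theta_i^*\|^2+\ln\det(V/\mu)\Bigr)\le2mT\beta^2.
$$
Under $\nu$, the variable $\langle\vartheta_i,\sigma_n\rangle$ has mean $\langle\theta_i,\sigma_n\rangle$ and variance $\langle\sigma_n,V^{-1}\sigma_n\rangle\le\beta^2$. Hence $|\int f_n\,d\nu-q_n'|\le\beta\sqrt m$. Together with (7), these estimates give
$$
\sum g_n(q_n'-q_n)\le C\beta\Bigl(T+\sum u_n^2\Bigr).\tag{10}
$$

Substitute (9) and (10) into (8). Since $\beta=\eta^2$, for small $\eta$ the terms containing $\sum u_n^2$ on the right are absorbed by the one on the left. Thus
$$
\sum\bigl(\ell(u_n)-\ell(u_n')\bigr)\le C\eta T.
$$
Adding over the blocks gives $L_N^k-L_N(D')\le2C\eta N+O(1)$. As $\eta$ can be arbitrarily small, (b) follows. ∎

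### Merging the experts

**Lemma 4.** *For every countable family of experts there is an algorithm with the following property. If the conclusion of Lemma 3(a) holds, then $\limsup_N(L_N-L_N^k)/N\le0$ for every $k$ with $L_N^k=O(N)$.*

**Proof.** We first construct preliminary predictions $b_n$. Enumerate, over positive integers $k,j,n_0$, the claims
$$
|y_n-\gamma_n^k|\le\sqrt n/j\quad\text{for all }n\ge n_0.
$$
On round $n$ each claim specifies a closed interval for $y_n$, which is the whole line if $n<n_0$. Among the first $n$ claims, list in order those not yet refuted. Take the longest initial part of this list whose intervals have a common point, and let $b_n$ be the common point nearest to $0$.

Consider a true claim. From some round on, all false claims preceding it have been refuted. The intervals on the list up to and including its own then all contain $y_n$, so $b_n$ belongs to its interval. Thus $|y_n-b_n|\le2\sqrt n/j$ eventually. By assumption there are true claims for every $j$, so
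$$
U_n:=\max_{t\le n}|y_t-b_t|=o(\sqrt n).
$$
Put $U_0:=0$, and let $\tilde\gamma_n^k$ be the point of $[b_n-U_{n-1},b_n+U_{n-1}]$ nearest to $\gamma_n^k$. The distance from $y_n$ to this interval is $U_n-U_{n-1}$. By (3) and (2),
$$
\sum_{n\le N}\ell(y_n-\tilde\gamma_n^k)\le L_N^k+cU_N(1+U_N)=L_N^k+o(N).\tag{11}
$$

The algorithm predicts $\gamma_n:=\sum_{k\ge1}\omega_n^k\tilde\gamma_n^k$, with normalized weights
$$
\omega_n^k\propto2^{-k}\exp\Bigl(-\sum_{t<n}l_t^k/S_{n-1}\Bigr).
$$
Here
$$
l_n^k:=\ell'(y_n-\gamma_n)(b_n-\tilde\gamma_n^k),\quad s_n:=|\ell'(y_n-\gamma_n)|\,U_{n-1},\quad S_n^2:=1+\sum_{t\le n}s_t^2.
$$
Put $l_n:=\sum_k\omega_n^kl_n^k$. By convexity, $\ell(y_n-\gamma_n)-\ell(y_n-\tilde\gamma_n^k)\le l_n-l_n^k$.

The function
$$
\Psi_n(S):=-S\ln\sum_k2^{-k}\exp\Bigl(-\sum_{t\le n}l_t^k/S\Bigr)
$$
is non-decreasing in $S>0$, by the inequality between power means. The bound $|l_n^k|\le s_n$ and Hoeffding's lemma give
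$$
l_n-\Psi_n(S_{n-1})+\Psi_{n-1}(S_{n-1})\le\min\Bigl(2s_n,\frac{s_n^2}{2S_{n-1}}\Bigr)\le\frac{3s_n^2}{S_n}\le6(S_n-S_{n-1}).
$$
The middle inequality follows by considering $s_n\le S_{n-1}$ and $s_n>S_{n-1}$ separately. Summing over $n$,
$$
\sum_{n\le N}l_n\le\Psi_N(S_N)+6S_N\le\sum_{n\le N}l_n^k+(k+6)S_N.
$$
Finally, $S_N^2\le1+cU_N^2(N+L_N)$, so $S_N=o(N+L_N)$. With (11) this gives $L_N\le L_N^k+o(N+L_N)$. If $L_N^k=O(N)$, we obtain first $L_N=O(N)$ and then the assertion. ∎

Apply Lemma 4 to the experts of Lemma 3. The resulting algorithm competes with every simple strategy and hence, by Lemma 2, with every admissible strategy. All its operations are Borel. This proves Theorem 1.

## 4 Proof of Theorem 2

Integrals in this section are over the unit circle with normalized Lebesgue measure. We use the following standard facts ([4], Chapter 2).

- The class $\mathcal N^+$ is an algebra containing the Hardy space $H^2$ and the reciprocals of outer functions. Polynomials without zeros in the open disc are outer.
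- If $0\ne\Phi\in\mathcal N^+$, then $\ln|\Phi|$ is integrable on the circle. If also $|\Phi|\le R$ almost everywhere on the circle, then $|\Phi|\le R$ in the disc.
- For each integrable $\varphi\ge0$ there is an outer function $Q_\varphi$ with $\|Q_\varphi\|_\infty\le1$, with $|Q_\varphi|=e^{-\varphi}$ almost everywhere on the circle, and with $Q_\varphi(0)=\exp(-\int\varphi)$. Its coefficients are real if $\varphi$ is invariant under complex conjugation.

By Parseval's identity, $\|Sv\|_N\le\|S\|_\infty\|v\|_N$ for every bounded analytic $S$.

**Lemma 5.** *A sequence $v$ is tame if and only if for every $\epsilon\in(0,1)$ there is $C$ such that, for every $N$, some analytic $S$ satisfies*
$$
\|S\|_\infty\le1,\qquad S(0)\ge1-\epsilon,\qquad\|Sv\|_N^2\le CN.
$$

**Proof.** Given $S$, define the $a_i$ by $1-\sum_ia_i\zeta^i=S/S(0)$. Then $\sum_ia_i^2\le(1-\epsilon)^{-2}-1$, and the residual sequence is $Sv/S(0)$.

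Conversely, let $A=1-\sum_ia_i\zeta^i$ with $\sum_ia_i^2\le\epsilon^2$. Put $\varphi:=\ln^+|A|$ and $S:=Q_\varphi A$. Since $\int\varphi\le\int|A-1|\le\epsilon$, we have $S(0)\ge1-\epsilon$. Also $\|S\|_\infty\le1$ and $\|Sv\|_N\le\|Av\|_N$. ∎

*Part (a).* For a sequence bounded in mean square take $a=0$. For a pair or a sum, multiply the two functions given by Lemma 5.

*Part (b).* Let $\varphi:=\ln^+(|\Phi|/R)$, with $R$ so large that $Q_\varphi(0)\ge1-\epsilon$. Then $\|Q_\varphi\Phi\|_\infty\le R$. If $S$ is given by Lemma 5 for $v$, then
$$
\|SQ_\varphi\|_\infty\le1,\qquad(SQ_\varphi)(0)\ge(1-\epsilon)^2,\qquad\|SQ_\varphi\Phi v\|_N\le R\|Sv\|_N.
$$
So $\Phi v$ is tame.

*Part (c).* We may assume $\alpha\le1$ and consider only $N\ge2$. Put $w:=Pv$ and $\rho:=e^{-1/N}$, and define on the circle
$$
X_N(\zeta):=v(\rho\zeta)/\sqrt N,\qquad W_N(\zeta):=w(\rho\zeta)/\sqrt N.
$$
There is $C>0$, independent of $N$, such that
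$$
|X_N|\le N^C,\qquad\int|W_N|^2\le C,\qquad|P(\rho\zeta)-P(\zeta)|\le CN^{-\alpha}.
$$
These bounds follow, respectively, from polynomial growth, from summation by parts in $\sum_n\rho^{2n}w_n^2$, and from $1-\rho^i\le(i/N)^\alpha$.

Where $|P|\ge2CN^{-\alpha}$, we have $|X_N|\le2|W_N|/|P|$. Elsewhere $N\le(2C/|P|)^{1/\alpha}$, and so $|X_N|\le(2C/|P|)^{C/\alpha}$. In both cases
$$
\ln^+|X_N|\le\ln^+|W_N|+\psi,\qquad\psi:=C'\bigl(1+\ln^+(1/|P|)\bigr),
$$
for a constant $C'$. The function $\psi$ is integrable and does not depend on $N$.

For $R\ge1$ let $\varphi:=\ln^+(|X_N|/R^2)$. Then
$$
\int\varphi\le\frac1R\int|W_N|+\int(\psi-\ln R)^+.
$$
Given $\epsilon>0$, fix $R$ so that the right-hand side is at most $\epsilon$ for all $N$.

Write $Q_\varphi=\sum_iQ_i\zeta^i$ and set $a_i:=-\rho^{-i}Q_i/Q_0$ for $1\le i\le N$. Since $Q_0\ge e^{-\epsilon}$ and $\sum_iQ_i^2\le1$,
$$
\sum_ia_i^2\le e^2(e^{2\epsilon}-1).
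$$
For $n\le N$, the residual $v_n-\sum_ia_iv_{n-i}$ equals $\rho^{-n}/Q_0$ times the $n$th coefficient of $Q_\varphi(\zeta)v(\rho\zeta)$. This function is bounded by $R^2\sqrt N$. The squared residuals therefore add up to at most $e^{2+2\epsilon}R^4N$, and $v$ is tame.

*Part (d).* Suppose $(\zeta-\lambda)u=w$, where $|\lambda|<1$, the complex sequence $u$ is subexponential, and $w$ is bounded in mean square. Iterating $u_n=w_{n+1}+\lambda u_{n+1}$ gives $u_n=\sum_{j\ge0}\lambda^jw_{n+1+j}$. Hence
$$
\|u\|_N\le\sum_{j\ge0}|\lambda|^j\|w\|_{N+1+j}=O(\sqrt N).
$$
We can thus remove, one at a time, the zeros of $P$ in the open disc. What remains is a real outer polynomial $\tilde P$ such that $\tilde Pv$ is bounded in mean square. Now apply (a) and (b) with $\Phi=1/\tilde P$. ∎

## 5 Proof of Theorem 3

If $x$ is tame and $y\in\mathcal Y(x)$, then $(z_n)$ is tame by Theorem 2(a,b). So (i) implies (ii) by Theorem 1. Clearly (ii) implies (iii).

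Suppose $x$ is not tame, and fix a Borel prediction strategy. In this section $h_n(\mu)$ denotes the right-hand side of (4) with $x$ in place of $z$. By Lemma 1 there are $\kappa>0$ and integers $N_1,N_2,\dots$ such that
$$
h_{N_j}(2^jN_j)\ge\kappa.
$$
For fixed $N$ we have $h_N(2^jN)\to0$, so $N_j\to\infty$.

Let $\theta^{(0)},\theta^{(1)},\dots$ be independent centred Gaussian vectors in $\mathbb R^K$ with covariances $\tau_iI$, where
$$
\tau_i:=\sum_{j:\,i<2N_j}\frac1{2^jN_j}.
$$
Since $\sum_i\tau_i=2$, this sequence is almost surely square-summable. Let $\xi_1,\xi_2,\dots$ be standard Gaussian variables, independent of each other and of the $\theta^{(i)}$. Put
$$
m_n:=\sum_i\langle\theta^{(i)},x_{n-i}\rangle,\qquad y_n:=m_n+\xi_n.
$$
Almost surely $y\in\mathcal Y(x)$ and the $m_n$ are the predictions of a linear strategy $D$.

Given $y_1,\dots,y_{n-1}$, the variable $m_n$ is Gaussian with variance
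$$
\min_a\mathbb E\Bigl(m_n-\sum_{i=1}^{n-1}a_iy_{n-i}\Bigr)^2=\min_a\Bigl(\sum_ia_i^2+\sum_{t=1}^n\tau_{n-t}\Bigl\|x_t-\sum_ia_ix_{t-i}\Bigr\|^2\Bigr).
$$
For $N_j<n\le2N_j$ this is at least $h_n(2^jN_j)\ge\kappa$. For these $n$, the difference $d_n:=m_n-\gamma_n$ therefore satisfies
$$
\mathbb P(d_n^2\ge\kappa)\ge\mathbb P(|\xi_1|\ge1)>0.3.
$$
Let $Z_j\in[0,1]$ be the fraction of $n\in(N_j,2N_j]$ with $d_n^2\ge\kappa$. By the reverse Fatou lemma, $\mathbb E\limsup_jZ_j\ge0.3$. Hence, with positive probability,
$$
\limsup_N\frac1N\sum_{n\le N}d_n^2>0.\tag{12}
$$

Consider the filtration whose $N$th term is generated by all the $\theta^{(i)}$ and by $\xi_1,\dots,\xi_N$. The process
$$
\exp\Bigl(-\frac12\sum_{n\le N}d_n\xi_n-\frac18\sum_{n\le N}d_n^2\Bigr)
$$
is a non-negative martingale, so it is almost surely bounded. It follows that, almost surely,
$$
L_N-L_N(D)=\sum_{n\le N}(d_n^2+2d_n\xi_n)\ge\frac12\sum_{n\le N}d_n^2-O(1).
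$$
Together with (12), this shows that (iii) fails. ∎

## 6 Proof of Theorem 4

Reality will use a variant of Pisot's recurrence [18], which stores her future choices in the growth rate of the sequence.

Choose $b$ and $d>0$ with $1<b-d<b+d<\alpha$, and an integer $m\ge3$ with $(b-d)^m\ge3$. Let $y_1:=1/(d(b-d-1))$ and $y_2:=by_1$. For $n\ge3$ let
$$
y_n:=y_{n-1}^2/y_{n-2}+s_n.
$$
Here $s_n:=0$ unless $m$ divides $n$. If it does, Reality chooses $s_n=\pm1$ so that $|y_n-\gamma_n|\ge1$. Thus $\liminf_NL_N/N\ge1/m$.

The ratios $a_n:=y_n/y_{n-1}$ satisfy $a_n=a_{n-1}+s_n/y_{n-1}$. By induction, $y_n\ge y_1(b-d)^{n-1}$ and
$$
|a_n-b|\le\sum_{t=2}^{n-1}\frac1{y_t}\le\frac1{y_1(b-d-1)}=d.
$$
The increments of $a_n$ are absolutely summable, so $a_n$ converges to some $a\in[b-d,b+d]$.

Put $e_n:=y_n-ay_{n-1}$. For $n\ge2$,
$$
e_n=(a_n-a)y_{n-1}=-\sum_{j\ge1}\frac{y_{n-1}}{y_{n+j-1}}s_{n+j}=-\sum_{j\ge1}a^{-j}s_{n+j}+o(1).
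$$
The last step uses dominated convergence, as $y_{n-1}/y_{n+j-1}\le(b-d)^{-j}$. Hence $e$ is bounded and $e_n-ae_{n-1}=s_n+o(1)$.

If $m$ divides $n$, then
$$
|ae_{n-1}+s_n|\le\frac1{a^m-1}+o(1)\le\frac12+o(1),
$$
so $[-3ae_{n-1}]_1=s_n$ for all large such $n$. Moreover, $|s_n|=|s_{n-m}|$ for all large $n$. Define
$$
D(\sigma_n):=ay_{n-1}+ae_{n-1}+|e_{n-m}-ae_{n-m-1}|\,[-3ae_{n-1}]_1.
$$
This strategy has finite memory. It is admissible, since the lagged values of $e$ are linear functionals of the history and stay bounded. Its last term is $s_n+o(1)$, and so $y_n-D(\sigma_n)\to0$. ∎

## 7 Tameness and stationarity

Tameness is not a condition on growth alone. The coefficients of $\exp((1-\zeta)^{-1/2})$ form a tame sequence that is not polynomially bounded.

On the other hand, for any $c_n\to\infty$, some sequence $x_n=\pm c_n$ is not tame. To see this, choose the signs independently and uniformly, and let $R_N$ be the vector of the sums $\sum_{n\le N}x_nx_{n-i}$ for $i\ge1$. Then $\mathbb E\|R_N\|^2\le\|x\|_N^4/2$. With probability at least $1/2$, therefore, $\|R_N\|\le\|x\|_N^2$ for infinitely many $N$. For these $N$, every $a$ with $\|a\|\le1/4$ leaves a residual sum of squares of at least
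$$
\|x\|_N^2-2\|a\|\,\|R_N\|\ge\|x\|_N^2/2,
$$
and $\|x\|_N^2/N\to\infty$.

### Stochastic Reality

Universal prediction of stationary ergodic processes goes back to Ornstein [16] and Algoet [1]. Györfi and Lugosi [7] obtained it by merging experts, and unbounded processes are treated in [8, 15]. Theorem 1 extends it to processes that become stationary only after an unknown filter is applied.

**Corollary.** *Let $(\xi_n,e_n)_{n\in\mathbb Z}$ be a stationary ergodic process in $\mathbb R^K\times\mathbb R$ with finite second moments. Let $P=I+P_1\zeta+P_2\zeta^2+\cdots$ be an absolutely summable matrix filter whose determinant is outer. Suppose that $P$ transforms the data $(x_n,y_n)_{n\ge1}$ into $(\xi_n,e_n)_{n\ge1}$. Then the algorithm of Theorem 1 satisfies, almost surely,*
$$
\limsup_{N\to\infty}L_N/N\le\inf_\gamma\mathbb E\,\ell(e_0-\gamma),
$$
*where $\gamma$ ranges over all measurable functions of $\xi_0$ and $(\xi_i,e_i)_{i<0}$.*

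The right-hand side is the optimal risk of a predictor who knows $P$, the distribution of the process, and its infinite past. The corollary covers integration of any real positive order, seasonal unit roots at arbitrary frequencies, and cointegrated vector autoregressions, all with arbitrary nonlinear dependence in the noise.

**Proof.** By the ergodic theorem, $(\xi_n,e_n)_{n\ge1}$ is almost surely moderate. The entries of $P^{-1}$ belong to $\mathcal N^+$, so the data are tame by Theorem 2. The $e_n$ are the errors of a linear strategy. The coordinates of $\xi_n,e_{n-1},\xi_{n-1},\dots$ with positive time indices are values of fixed linear functionals at $\sigma_n$.

Theorem 1 and the ergodic theorem now give the bound $\mathbb E\,\ell(e_0-\gamma)$ for each bounded continuous $\gamma$ depending on finitely many coordinates. By (3), the infimum can be restricted to bounded $\gamma$. By (2) and approximation in $L^2$, it is approached along a sequence of bounded continuous functions of finitely many coordinates. ∎

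### Earlier work on growing sequences

The closest results concern linear benchmarks. Ghai, Lee, Singh, Zhang and Zhang [6] proved sublinear regret for least squares in marginally stable linear systems with bounded adversarial noise. Their structural lemma expresses the current state as a small combination of past states, and is a precursor of the upper bound contained in Lemma 1. Tsiamis and Pappas [19] treat Kalman filters under stochastic noise. Pai and Zheng [17] obtain logarithmic regret by using preliminary predictions, and Marsden and Hazan [14] use polynomial preconditioning. These papers give rates for finite-dimensional linear systems, whereas our guarantees are asymptotic. We know of no earlier universality theorem for nonlinear strategies under unknown trends of this generality, and of no earlier characterization like Theorem 3.

Filters of small Euclidean norm that reproduce a signal were used for denoising by Juditsky and Nemirovski [11]. The aim of succeeding whenever any algorithm can succeed is Hanneke's [9].

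Several devices in Section 3 are borrowed. The update of $w_n$ is a variant of the online Newton step [10], and the comparison of Gaussian measures follows [12]. Adding the outputs of two learners that receive the same gradients is taken from [2]. The second half of Lemma 4 is the Weak Aggregating Algorithm [13, 20], with adaptive clipping as in [5] and a learning rate in the spirit of [3].

## 8 Conclusion

For the benchmark class considered here, tameness is the exact replacement for boundedness of the signals. Theorem 3 uses the full class of square-summable filters, and it would be interesting to find the corresponding condition for absolutely summable ones. Two further questions remain open: how the best rates for smooth $F$ depend on the decay of $\delta(M)$, and whether Theorem 1 can be achieved by a computationally efficient algorithm.
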